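# A Short Convergence Proof for the Cyclic Split Common Fixed Point Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Xu's convergence theorem for the cyclic split common fixed point algorithm. The operators are cutters whose residuals are demiclosed at zero, the problem is assumed to have a solution, and the step size lies in $(0,2/\|A\|^2)$. The iterates then converge weakly to a solution, and their projections onto the solution set converge in norm to the same point. The proof consists of two expansions of a square and one shift of indices. The results for two families of cutters and for consistent multiple-sets split feasibility problems follow as special cases.

## 1 Introduction

Let $A:\mathcal H\to\mathcal K$ be a bounded linear operator between real Hilbert spaces. Given operators $U_1,\dots,U_p$ on $\mathcal H$ and $T_1,\dots,T_r$ on $\mathcal K$, the split common fixed point problem (SCFP) of Censor and Segal [10] asks for a point $x^*$ with

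$$x^*\in\bigcap_{i=1}^p \operatorname{Fix}(U_i)\quad\text{and}\quad Ax^*\in\bigcap_{j=1}^r \operatorname{Fix}(T_j). \tag{1.1}$$

For projections onto closed convex sets $C_i$ and $Q_j$, this becomes the multiple-sets split feasibility problem (MSSFP) [9]:

$$x^*\in\bigcap_{i=1}^p C_i\quad\text{and}\quad Ax^*\in\bigcap_{j=1}^r Q_j. \tag{1.2}$$

The case $p=r=1$ of (1.2) is the split feasibility problem [8]. Adding identity operators to the shorter list does not change (1.1), so we take $r=p$ from now on.

Xu [19] (see also Wang and Xu [18]) proposed the cyclic algorithm

$$x_{n+1}=U_{[n]}\big(x_n+\gamma A^*(T_{[n]}-I)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2, \tag{1.3}$$

where $[n]\in\{1,\dots,p\}$ is congruent to $n$ modulo $p$. It contains the two-operator algorithm of [10] and Byrne's CQ algorithm [5]. Suppose that the solution set $\Omega$ of (1.1) is nonempty, that all $U_i$ and $T_i$ are cutters, and that all $I-U_i$ and $I-T_i$ are demiclosed at zero. Then [19, Theorem 3.3] states that $(x_n)$ converges weakly to some $x^*\in\Omega$ and that $P_\Omega x_n\to x^*$ in norm.

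The proof in [19] passes to the operators $V_i=I+\sigma A^*(T_i-I)A$. It identifies their fixed points, shows that they are cutters, and transfers demiclosedness to them. It then applies a convergence theorem for two families of cutters [19, Theorem 3.2]. Cegielski [6, 7] developed this approach for wider classes of operators.

A more direct approach estimates the residual $(I-T)Ax_n$ itself; see Moudafi [13] and Cui and Wang [11] for $p=1$. Tang, Peng and Liu [16] studied a cyclic algorithm for demicontractive operators. The work closest in aim to ours is that of Wang and Cui [17], who simplified the weak convergence proof of [16] and removed a continuity assumption.

Both [19] and the direct proof in [11] treat the $U$-step and the $T$-step separately. Both finish with three results on Fejér monotone sequences: the Opial-type criterion for weak convergence, the norm convergence of the projected sequence, and the equality of the two limits. The first two are quoted from [2].

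We make two simplifications.

- We regard a $U$-step as a $T$-step with $A=I$ and $\gamma=1$. There is then one kind of step, one residual and one use of demiclosedness. No properties of auxiliary operators, relaxations or compositions are needed.
- We replace the three results on Fejér monotone sequences by the single inequality (2.3). It shows that every weak cluster point is the norm limit of the projected sequence, which gives both conclusions at once.

Section 2 contains the definitions and this inequality. Section 3 proves convergence and recovers both theorems of [19] under their original hypotheses. The origins of the ingredients are recorded in Remarks 2.4 and 3.4.

## 2 Preliminaries

We write:

- $I$ for the identity operator and $\operatorname{Fix}(T)$ for the fixed point set of $T$;
- $\to$ for norm convergence and $\rightharpoonup$ for weak convergence;
- $\omega_w(u_n)$ for the set of weak limits of subsequences of $(u_n)$;
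- $P_Cx$ for the point nearest to $x$ in a nonempty closed convex set $C$.

Only textbook facts about Hilbert spaces are assumed. In particular, bounded linear operators preserve weak convergence, and every bounded sequence has a weakly convergent subsequence. By the latter fact, a bounded sequence with only one weak cluster point converges weakly to it.

**Definition 2.1.** Let $T$ be an operator on a Hilbert space $\mathcal K$ with $\operatorname{Fix}(T)\ne\emptyset$.

(a) $T$ is a *cutter* if $\langle z-Ty,\,y-Ty\rangle\le0$ for all $y\in\mathcal K$ and $z\in\operatorname{Fix}(T)$. Since $z-Ty=(y-Ty)-(y-z)$, this inequality can be written as

$$\|y-Ty\|^2\le\langle y-z,\,y-Ty\rangle. \tag{2.1}$$

(b) $I-T$ is *demiclosed at zero* if $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$ together imply $Ty=y$.

A point $z$ that satisfies (2.1) for every $y$ is fixed by $T$, as the choice $y=z$ shows. The fixed point set of a cutter is therefore defined by a family of continuous affine inequalities in $z$, so it is closed and convex.

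**Definition 2.2.** A sequence $(u_n)$ in $\mathcal H$ is *Fejér monotone* with respect to $C\subseteq\mathcal H$ if $\|u_n-z\|$ is nonincreasing in $n$ for each $z\in C$.

**Lemma 2.3.** *Let $(u_n)$ be Fejér monotone with respect to a nonempty closed convex set $C$, and suppose that $\omega_w(u_n)\subseteq C$. Then there is $w\in C$ such that $u_n\rightharpoonup w$ and $P_Cu_n\to w$.*

*Proof.* Put $q_n=P_Cu_n$ and $d_n=\|u_n-q_n\|$. For $k\ge n$ we have $d_k\le\|u_k-q_n\|\le d_n$, so $d_n$ decreases to a limit $d\ge0$.

The sequence $(u_n)$ is bounded and so has weak cluster points. Let $w$ be any of them. Since $w\in C$, we have $\|u_k-w\|\ge d_k\ge d$. Hence, for $k\ge n$,

$$\|w-q_n\|^2+2\langle u_k-w,\,w-q_n\rangle=\|u_k-q_n\|^2-\|u_k-w\|^2\le d_n^2-d^2. \tag{2.2}$$

Fix $n$ and let $k\to\infty$ along a subsequence on which $u_k\rightharpoonup w$. This gives

$$\|w-q_n\|^2\le d_n^2-d^2. \tag{2.3}$$

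Thus $q_n\to w$. Since $(q_n)$ has at most one limit, $w$ is the only weak cluster point of $(u_n)$, and so $u_n\rightharpoonup w$. $\square$

**Remark 2.4.** The statement of Lemma 2.3 is known; see [2, Theorem 2.16], [4, Fact 2.1] and [19, Lemma 2.5]. Expanding a square about a weak limit is Opial's device [14]. It also underlies the description of $\lim P_Cu_n$ as an asymptotic center (see [1, Fact 3.3]). Applying it directly to the points $q_n$ removes the usual comparison of two cluster points, the Cauchy estimate for $(q_n)$, and the identification of the two limits. We have not seen the proof arranged in this way elsewhere.

## 3 Main results

We first treat a cyclic iteration with only one kind of step. For $1\le j\le m$, let $B_j$ be a bounded linear operator from $\mathcal H$ to a real Hilbert space $\mathcal K_j$, let $S_j$ be an operator on $\mathcal K_j$, and let $\gamma_j>0$. Extend these data to all positive indices with period $m$. From any $u_1\in\mathcal H$, define

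$$u_{n+1}=u_n-\gamma_nB_n^*e_n,\qquad\text{where } e_n=(I-S_n)B_nu_n. \tag{3.1}$$

**Theorem 3.1.** *For each $j$, let $S_j$ be a cutter with $I-S_j$ demiclosed at zero, and let $\gamma_j\|B_j\|^2<2$. Suppose that*

$$F=\{z\in\mathcal H: B_jz\in\operatorname{Fix}(S_j)\text{ for }1\le j\le m\}$$

*is nonempty. Then there is $x^*\in F$ such that the sequence (3.1) satisfies $u_n\rightharpoonup x^*$ and $P_Fu_n\to x^*$.*

*Proof.* The set $F$ is closed and convex because each $\operatorname{Fix}(S_j)$ is. Let $c=\min_j\gamma_j(2-\gamma_j\|B_j\|^2)>0$. For $z\in F$, inequality (2.1) gives $\langle B_nu_n-B_nz,\,e_n\rangle\ge\|e_n\|^2$. Therefore

$$\begin{aligned}\|u_{n+1}-z\|^2&=\|u_n-z\|^2-2\gamma_n\langle B_nu_n-B_nz,\,e_n\rangle+\gamma_n^2\|B_n^*e_n\|^2\\&\le\|u_n-z\|^2-c\|e_n\|^2.\end{aligned} \tag{3.2}$$

So $(u_n)$ is Fejér monotone with respect to $F$, and $\sum_n\|e_n\|^2<\infty$. In particular $\|e_n\|\to0$, and $u_{n+1}-u_n\to0$ by (3.1).

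Suppose that $u_{n_k}\rightharpoonup w$, and fix $j$. Let $l_k$ be the integer in $[n_k,n_k+m)$ that is congruent to $j$ modulo $m$. The difference $u_{l_k}-u_{n_k}$ is a sum of fewer than $m$ increments $u_{n+1}-u_n$ with $n\ge n_k$, so it tends to zero. Hence

$$B_ju_{l_k}\rightharpoonup B_jw\quad\text{and}\quad (I-S_j)B_ju_{l_k}=e_{l_k}\to0.$$

Demiclosedness gives $B_jw\in\operatorname{Fix}(S_j)$. Since $j$ was arbitrary, $\omega_w(u_n)\subseteq F$, and Lemma 2.3 applies. $\square$

Algorithm (1.3) is iteration (3.1) observed at every second step. This gives [19, Theorem 3.3].

**Theorem 3.2.** *For $1\le i\le p$, let $U_i$ be a cutter on $\mathcal H$ and $T_i$ a cutter on $\mathcal K$, with $I-U_i$ and $I-T_i$ demiclosed at zero. Let $0<\gamma<2/\|A\|^2$, and suppose that the solution set $\Omega$ of (1.1), with $r=p$, is nonempty. Then for every $x_1\in\mathcal H$ there is $x^*\in\Omega$ such that the sequence (1.3) satisfies $x_n\rightharpoonup x^*$ and $P_\Omega x_n\to x^*$.*

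*Proof.* Take $m=2p$, $u_1=x_1$ and, for $1\le i\le p$,

$$(B_{2i-1},S_{2i-1},\gamma_{2i-1})=(A,T_i,\gamma),\qquad (B_{2i},S_{2i},\gamma_{2i})=(I,U_i,1).$$

The hypotheses of Theorem 3.1 hold with $F=\Omega$, and (3.1) reads

$$u_{2n}=u_{2n-1}+\gamma A^*(T_{[n]}-I)Au_{2n-1},\qquad u_{2n+1}=U_{[n]}u_{2n}.$$

Thus $x_n=u_{2n-1}$, and both conclusions pass to this subsequence. $\square$

The theorem for two families of cutters, [19, Theorem 3.2], is now a special case.

**Corollary 3.3.** *For $1\le i\le p$, let $U_i$ and $V_i$ be cutters on $\mathcal H$, with $I-U_i$ and $I-V_i$ demiclosed at zero. Suppose that the set $\Omega$ of their common fixed points is nonempty, and let $0<\lambda<2$. Then every sequence satisfying*

$$x_{n+1}=U_{[n]}\big(x_n+\lambda(V_{[n]}x_n-x_n)\big)$$

*converges weakly to some $x^*\in\Omega$, and $P_\Omega x_n\to x^*$.*

*Proof.* Apply Theorem 3.2 with $\mathcal K=\mathcal H$, $A=I$, $T_i=V_i$ and $\gamma=\lambda$. $\square$

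**Remark 3.4.** Iteration (3.1) is of Landweber–Kaczmarz type (cf. [12]). For convex sets, visiting the constraints on $x$ and on $Ax$ one at a time appears in [15]. Estimate (3.2) is the standard estimate for a Landweber step, used for the SCFP in [13] and in the proof of [11, Lemma 2.5]. The shift from $n_k$ to $l_k$ is the usual argument for cyclic controls, for which [19] refers to the proof of [3, Theorem 5.3]. Our contribution is only the shorter route through these ideas. The step-by-step comparison in Section 1 is with [11] and [19]; our account of [16] and [17] rests on their abstracts.

We finish with the MSSFP.

**Corollary 3.5.** *Suppose that (1.2), with $r=p$, has a nonempty solution set $\Omega$, and let $0<\gamma<2/\|A\|^2$. Then every sequence satisfying*

$$x_{n+1}=P_{C_{[n]}}\big(x_n+\gamma A^*(P_{Q_{[n]}}-I)Ax_n\big)$$

*converges weakly to some $x^*\in\Omega$, and $P_\Omega x_n\to x^*$.*

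*Proof.* Let $C$ be nonempty, closed and convex. Then $\operatorname{Fix}(P_C)=C$, and the projection inequality $\langle z-P_Cy,\,y-P_Cy\rangle\le0$ for $z\in C$ says that $P_C$ is a cutter. If $y_k\rightharpoonup y$ and $y_k-P_Cy_k\to0$, then $P_Cy_k\rightharpoonup y$, and $y\in C$ because $C$ is weakly closed. So $I-P_C$ is demiclosed at zero, and Theorem 3.2 applies. $\square$

## References

[1] A. Arakcheev and H.H. Bauschke, On Opial's lemma, arXiv:2503.22004.

[2] H.H. Bauschke and J.M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Review*, 38 (1996), 367–426.

[3] H.H. Bauschke and P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, 26 (2001), 248–264.

[4] H.H. Bauschke, M.N. Dao and W.M. Moursi, On Fejér monotone sequences and nonexpansive mappings, arXiv:1507.05585.

[5] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, 18 (2002), 441–453.

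[6] A. Cegielski, General method for solving the split common fixed point problem, *J. Optim. Theory Appl.*, 165 (2015), 385–404.

[7] A. Cegielski, Landweber-type operator and its properties, arXiv:1411.1904.

[8] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, 8 (1994), 221–239.

[9] Y. Censor, T. Elfving, N. Kopf and T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, *Inverse Problems*, 21 (2005), 2071–2084.

[10] Y. Censor and A. Segal, The split common fixed point problem for directed operators, *J. Convex Anal.*, 16 (2009), 587–600.

[11] H. Cui and F. Wang, Iterative methods for the split common fixed point problem in Hilbert spaces, *Fixed Point Theory Appl.*, 2014 (2014), Article 78. Numbering as in arXiv:1410.6875.

[12] M. Haltmeier, A. Leitão and O. Scherzer, Kaczmarz methods for regularizing nonlinear ill-posed equations I: convergence analysis, *Inverse Probl. Imaging*, 1 (2007), 289–298.

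[13] A. Moudafi, The split common fixed-point problem for demicontractive mappings, *Inverse Problems*, 26 (2010), 055007.

[14] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, 73 (1967), 591–597.

[15] F. Schöpfer, T. Schuster and A.K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, *Inverse Problems*, 24 (2008), 055008.

[16] Y.-C. Tang, J.-G. Peng and L.-W. Liu, A cyclic algorithm for the split common fixed point problem of demicontractive mappings in Hilbert spaces, *Math. Model. Anal.*, 17 (2012), 457–466.

[17] F. Wang and H. Cui, Convergence of a cyclic algorithm for the split common fixed point problem without continuity assumption, *Math. Model. Anal.*, 18 (2013), 537–542.

[18] F. Wang and H.K. Xu, Cyclic algorithms for split feasibility problems in Hilbert spaces, *Nonlinear Anal.*, 74 (2011), 4105–4111.

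[19] H.K. Xu, A cyclic algorithm for the split common fixed point problem in Hilbert spaces, manuscript.
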